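# How to Prove Your EMA Scaling Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling rules let a training recipe move from one batch size to another. Busbridge et al. (2023) gave such a rule for a model Exponential Moving Average (EMA). It rests on a theorem: Stochastic Gradient Descent (SGD) with a model EMA follows a Stochastic Differential Equation (SDE), with weak error of the order of the learning rate. Their proof defers to a theory built on differentiating the solution of the SDE in its starting point. We give a direct proof from one discrete moment lemma. At a fixed batch size, only a Taylor expansion is needed after that lemma. At a fixed SDE with Gaussian noise, we add one integration by parts. Both arguments use exactly the smoothness in the original statement. That statement omits Lipschitz and moment conditions present in the works it relies on, and we show that it is false without them. For non-Gaussian noise at a fixed SDE, we show that more must be assumed, and we prove the theorem under the standard assumptions from the same lemma.

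## 1 Introduction

Changing the batch size is the usual way to trade hardware for training time. The trade is only useful if the other hyperparameters can be adjusted so that training follows the same course. In many methods one of these hyperparameters is the momentum of a *model EMA*, which may enter the loss as a teacher.

**Definition 1.1 (EMA Update).** Given parameters $\theta_k$ and a momentum $\rho\in[0,1]$, the model EMA evolves by $\zeta_{k+1}=\rho\,\zeta_k+(1-\rho)\,\theta_k$.

**Definition 1.2 (EMA Scaling Rule for SGD; Busbridge et al., 2023).** If the batch size is multiplied by $\kappa$, replace the learning rate and momentum $(\eta,\rho)$ by $(\kappa\eta,\rho^\kappa)$.

Busbridge et al. justify this rule with an SDE approximation theorem (their Theorem 2.1, stated formally as Theorem D.1). They compute one-step moments and refer to Li et al. (2019) for the rest. That remaining part needs the derivatives of the SDE solution in its initial condition, Itô–Taylor expansions and mollification. Our contributions are as follows.

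1. We prove the theorem without stochastic flows, Kolmogorov equations, mollification or any imported approximation theorem (Theorem 2.1). The limit treated by Li et al. (2019) takes two short paragraphs after Lemma B.1.
2. We deduce the EMA Scaling Rule for the exact momentum $\rho^\kappa$, rather than for its linearization (Corollary 2.1.1).
3. We give counterexamples showing why the printed hypotheses have to be completed (Section 3).

The complete proof is in Appendix B. It does not depend on Section 3.

## 2 The SDE for SGD + EMA

We first describe the idea informally and then state the results.

### 2.1 Background and an informal discussion of the proof

Let $x_k=(\theta_k,\zeta_k)\in\mathbb R^{2d}$ start from a fixed point $x_0$ and follow

$$
\theta_{k+1}=\theta_k-\eta\,\big(\nabla f(x_k)+\sigma\epsilon_k\big),\qquad \zeta_{k+1}=\rho\,\zeta_k+(1-\rho)\,\theta_k. \tag{1}
$$

Here $\nabla$ is the gradient in $\theta$. Given the past, $\epsilon_k$ has a law $\mathcal Z_\sigma(x_k)$ with mean zero and covariance $\Sigma(x_k)$. Multiplying the batch size by $\kappa$ divides the noise scale $\sigma$ by $\sqrt\kappa$.

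Put $\beta_0=(1-\rho)/\eta$ and $\sigma_0=\sigma\sqrt\eta$. Let $X_t=(\Theta_t,Z_t)$ start from $x_0$ and solve

$$
d\Theta_t=-\nabla f(X_t)\,dt+\sigma_0\,\Sigma(X_t)^{1/2}\,dW_t,\qquad dZ_t=\beta_0(\Theta_t-Z_t)\,dt. \tag{2}
$$

There are two natural ways to send $\eta$ to zero with $\beta_0$ bounded. At a *fixed batch size*, $\sigma$ is constant, as in Li et al. (2019). At a *fixed SDE*, $\sigma_0$ is constant, as in Li et al. (2021) and Malladi et al. (2022). Busbridge et al. draw on both, so we treat both.

The idea is that a pathwise error $e$ of size $\sqrt\eta$ is already small enough, because

$$
g(y+e)=g(y)+Dg(y)\,e+O(\eta).
$$

Only the mean of the linear term remains to be bounded.

- **At a fixed batch size,** take $y$ to be the noiseless iteration. Then $Dg(y)$ is deterministic, so we only need $\mathbb Ee$. The same expansion, applied to the drift, gives $\mathbb Ee=O(\eta)$.
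- **At a fixed SDE,** take $y$ to be the iteration with Gaussian noise. One integration by parts extracts a factor $\eta$ from the linear term. What is left is given by linear recursions with bounded moments.

### 2.2 The approximation theorem and the scaling rule

Let $G^\alpha$ denote the $C^\alpha$ functions whose derivatives of orders $0,\dots,\alpha$ grow at most polynomially. We assume the following.

- **(S)** $f\in G^3$, $\Sigma^{1/2}\in G^2$, and the test function $g$ is in $G^2$.
- **(L)** $\nabla f$ and $\Sigma^{1/2}$ are Lipschitz.
- **(M)** For each $p$, a sample $\epsilon\sim\mathcal Z_\sigma(x)$ satisfies $(\mathbb E|\epsilon|^p)^{1/p}\le C_p(1+|x|)$, uniformly over the values of $\sigma$ considered.

Condition (S) is the hypothesis of Busbridge et al. Conditions (L) and (M) are assumed by Malladi et al. (2022), whose noise model they adopt, and have counterparts in Li et al. (2019). Following Malladi et al., we say that the noise has *low skewness* if $|\mathbb E\,\epsilon^{\otimes3}|\le P(x)/\sigma$ for a fixed function $P$ of polynomial growth.

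**Theorem 2.1 (SDE for SGD + EMA).** *Assume (S), (L) and (M), and fix $T,K>0$. Consider hyperparameters with $\eta\le1$ and $\beta_0,\sigma_0\le K$, in any one of the following cases.*

- **(A)** *$\sigma\le K$, with no further condition on the noise.*
- **(B)** *The noise is Gaussian.*
- **(C)** *The noise has low skewness, and $\nabla f,\Sigma^{1/2},g\in G^4$.*

*Then there is a constant $c$, independent of $\eta$, $\rho$ and $\sigma$, such that*

$$
\max_{0\le k\le T/\eta}\big|\mathbb E\,g(X_{k\eta})-\mathbb E\,g(x_k)\big|\le c\,\eta. \tag{3}
$$

Minibatches of size $B\ge1$ have $\sigma=B^{-1/2}\le1$, so case (A) covers all of them at once. In that case (L) and (M) can be weakened to bounded moments along the trajectories (Remark B.2). Cases (B) and (C) also cover the fixed-SDE limit, in which $\sigma\to\infty$.

**Corollary 2.1.1 (Validity of the EMA Scaling Rule).** *In the setting of Theorem 2.1, fix $\kappa>0$ and suppose $\kappa\eta\le1$. Let $\hat x_k$ follow (1) from $x_0$ with hyperparameters $(\kappa\eta,\rho^\kappa,\sigma/\sqrt\kappa)$. Then there is a constant $c$, independent of $\eta$, such that*

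$$
\max_{0\le k\le T/\eta}\big|\mathbb E\,g(\hat x_{\lfloor k/\kappa\rfloor})-\mathbb E\,g(x_k)\big|\le c\,\eta.
$$

## 3 Counterexamples

We now show that (S) alone does not imply (3). Table 1 lists four examples, ordered by increasing subtlety. In all of them $x_0=0$, $T=1$ and $\beta_0=1$. In the first three, $d=1$, $\Sigma=1$ and $\eta=1/n$.

**Table 1:** Failures of (3) under (S).

| Section | What is missing | Limit | Weak error |
|---|---|---|---|
| 3.1 | (M) | either | infinite |
| 3.2 | (L) | either | tends to infinity |
| 3.3 | low skewness in (C) | fixed SDE | of order $\sqrt\eta$ |
| 3.4 | extra smoothness of $g$ in (C) | fixed SDE | not $O(\eta)$ |

### 3.1 Heavy-tailed noise

Take $f=0$, $g=\theta^4$ and symmetric noise with infinite fourth moment. Then $\mathbb Eg(x_1)=\infty$, whereas $\Theta_t$ is Gaussian.

### 3.2 A gradient that is not Lipschitz

This is the divergence phenomenon of Hutzenthaler et al. (2011). Take $f=\theta^4/4$, Gaussian noise, $n\ge4$ and $1\le\sigma\le\sqrt n$. The event that $|\epsilon_0|\ge n^2$ and $|\epsilon_k|\le1$ for $0<k<n$ has probability at least $e^{-Cn^4}$. On this event $|\theta_1|\ge n$, and by induction

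$$
|\theta_{k+1}|\ge|\theta_k|^3/n-|\theta_k|-1\ge\theta_k^2/2\ge n.
$$

Hence $|\theta_n|\ge2^{2^{n-1}}$ on the event, and $\mathbb E\theta_n^2\to\infty$. Itô's formula gives $\mathbb E\Theta_1^2\le\sigma_0^2\le1$.

### 3.3 Skewed noise

Take $f=0$, $\sigma_0=1$ and a fixed bounded noise law with third moment $\mu\ne0$. Then $\mathbb E\theta_n^3=-\mu\sqrt\eta$, while $\mathbb E\Theta_1^3=0$.

### 3.4 Low skewness with a twice differentiable test function

Take $\theta=(q,r)\in\mathbb R^2$, $f=-r$, $\Sigma^{1/2}=\operatorname{diag}(\sin^2r,0)$ and $\sigma_0=1$. Then $r_k=k\eta$ and $1/\sigma=\sqrt\eta$. The noise acts only on $q$. With $a=\sin^4r$, define it as follows.

- If $a\le1/\sigma$, it equals $1$ with probability $a/(1+a)$, and $-a$ otherwise.
- If $a>1/\sigma$, it equals $\pm\sqrt a$ with equal probabilities.

This noise is centered, is bounded by $1$ and has variance $a$. Its third moment is $a(1-a)\le1/\sigma$ in the first case and $0$ in the second. So it has low skewness.

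Let $n=\lfloor\eta^{-7/8}\rfloor$, so that $a_k=\sin^4(k\eta)\le\sqrt\eta$ for $k<n$. Put $V=\eta\sum_{k<n}a_k\asymp\eta^{5/8}$ and $h=\sqrt{\eta/V}\to0$. Then $q_n/\sqrt V=-h\sum_{k<n}\epsilon_k$ is a sum of independent terms, and $h^2\sum_{k<n}a_k=1$. Therefore

$$
\log\mathbb E\,e^{iq_n/\sqrt V}=\sum_{k<n}\Big(-\frac{h^2a_k}{2}+\frac{ih^3a_k(1-a_k)}{6}+O(h^4a_k)\Big)=-\frac12+\frac{ih}{6}+o(h).
$$

The functions $g_\eta=V\sin(q/\sqrt V)$ are uniformly bounded in the Banach space $C_b^2$. They have mean zero under the SDE, by symmetry, but

$$
\mathbb Eg_\eta(x_n)\asymp Vh\asymp\eta^{13/16}.
$$

So the functionals $g\mapsto\eta^{-1}\big(\mathbb Eg(x_n)-\mathbb Eg(X_{n\eta})\big)$ have unbounded norms on $C_b^2$. By the uniform boundedness principle, (3) fails for some single $g\in C_b^2\subset G^2$.

## 4 Related work

**SDE approximations of SGD.** Li et al. (2019) treat a fixed batch size, and Feng et al. (2018) give a semigroup argument under stronger smoothness. Li et al. (2021) and Malladi et al. (2022) treat a fixed SDE with $C^\infty$ coefficients. Case (C) takes its noise conditions from Malladi et al. and its test class $G^4$ from Li et al. (2021). The latter also separate discretization error from the effect of non-Gaussian noise, as we do. These proofs follow Milstein (1986) and Talay & Tubaro (1990) in relying on the regularity of $x\mapsto\mathbb E[g(X_t)\mid X_0=x]$. Ours differentiates only finite compositions of explicit maps.

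**Comparison with noiseless dynamics.** At a fixed batch size, gradient flow is known to be a first-order weak approximation of SGD (Feng et al., 2018; Ankirchner & Perko, 2024). The principle that bias is of the order of the squared fluctuation is also familiar from mean-field approximation (Gast, 2017). We apply it to the iteration and to the SDE at once, through the recursion for the mean error.

**Linearizing the Euler error.** The closest work to case (B) is Clément et al. (2006). They use the linear equation for the error and two Malliavin integrations by parts, with coefficients and test function in $C_b^3$. We follow their strategy in discrete time, but replace the second integration by parts with a moment bound. This saves the derivative needed to reach (S). We have not found this $G^2$ result for degenerate diffusions in the literature. Kebaier (2005) also expands the test function in the pathwise error, and his examples show that first order can fail below two derivatives.

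**Exchanging the noise.** Case (C) uses the replacement method of Lindeberg (1922). Combining it with derivative bounds for a discrete scheme is an established technique; see, for example, Bally & Rey (2016).

## 5 Conclusion

The SDE approximation behind the EMA Scaling Rule needs no regularity theory for the SDE. One moment lemma controls the iterates, the errors and the derivatives of the discrete scheme. Under Lipschitz and moment conditions, the smoothness stated by Busbridge et al. suffices for all noise at a fixed batch size, and for Gaussian noise at a fixed SDE. For general noise at a fixed SDE it does not suffice, and the same lemma proves the theorem under the standard stronger assumptions.

## Appendix A Limitations

Theorem 2.1 has hypotheses that the printed statement lacks. Section 3 shows that none of (L), (M), low skewness and the extra smoothness in (C) can simply be deleted. It does not show that they are the weakest possible. In particular, we do not decide whether three derivatives suffice in (C). As in the original theorem, the horizon is finite and adaptive optimizers are not covered.

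## Appendix B Proofs of the approximation theorems

### B.1 Notation and one moment lemma

Write (2) as $dX=b(X)\,dt+s(X)\,dW$, where

$$
b(x)=\begin{pmatrix}-\nabla f(x)\\ \beta_0(\theta-\zeta)\end{pmatrix},\qquad s(x)=\begin{pmatrix}\sigma_0\Sigma(x)^{1/2}\\0\end{pmatrix}.
$$

Both maps are Lipschitz and in $G^2$, uniformly in the hyperparameters. Iteration (1) becomes

$$
x_{k+1}=x_k+\eta\,b(x_k)+\xi_k,\qquad \xi_k=(-\eta\sigma\epsilon_k,\,0).
$$

Take $W$ independent of this iteration. Put $t_k=k\eta$ and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$. Let $\mathcal F_k$ be generated by $\epsilon_0,\dots,\epsilon_{k-1}$ and $(W_t)_{t\le t_k}$, and write $\mathbb E_k$ for conditioning on it. All times lie in $[0,T]$. Constants never depend on the time or on $\eta,\rho,\sigma$.

Besides Itô's product rule, we use two textbook facts (Karatzas & Shreve, 1991, Chapters 3 and 5).

- An SDE with Lipschitz coefficients has a unique strong solution. Each of its moments is bounded on $[0,T]$ in terms of $x_0$, $T$ and the linear growth constant.
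- For adapted $H$ and $p\ge2$, we have $\|\int_{t'}^tH\,dW\|_p\le C_p\sqrt{t-t'}\,\sup_r\|H_r\|_p$. When the right side is finite, the integral is centered given the past at time $t'$.

Write $U=O(a)$ if $\|U\|_p\le C_pa$ for every $p\in[2,\infty)$. By Hölder's inequality these bounds multiply. If $h\in G^2$, $y=O(1)$ and $e=O(a)$ with $a$ bounded, Taylor's formula gives

$$
h(y+e)=h(y)+Dh(y)\,e+O(a^2). \tag{4}
$$

Likewise $h(y+e)=h(y)+O(a)$ for $h\in G^1$.

We measure an $\mathcal F_{k+1}$-measurable increment $U$ by

$$
[U]_p=\eta^{-1/2}\|U\|_p+\eta^{-1}\|\mathbb E_kU\|_p,
$$

and write $U=\mathcal S(a)$ if $[U]_p\le C_pa$ for every $p\in[2,\infty)$. The basic example is that, for $\mathcal F_k$-measurable $U$ and $V$,

$$
[\eta U+V\Delta W_k]_p\le C_p\big(\|U\|_p+\|V\|_p\big). \tag{5}
$$

**Lemma B.1 (Moment lemma).** *Let $v_k$ be adapted, with $v_0=O(a)$ and $[v_{k+1}-v_k]_p\le C_p(\|v_k\|_p+a)$ for every $p\ge2$. Then $v_k=O(a)$.*

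*Proof.* Let $\Delta=v_{k+1}-v_k$. Taylor's formula gives

$$
|v_{k+1}|^p\le|v_k|^p+p|v_k|^{p-2}v_k\cdot\Delta+C\big(|v_k|^{p-2}|\Delta|^2+|\Delta|^p\big).
$$

Take expectations, replace $\Delta$ by $\mathbb E_k\Delta$ in the linear term, and apply Hölder's inequality:

$$
\|v_{k+1}\|_p^p\le\|v_k\|_p^p+C\eta\,(\|v_k\|_p+a)^p\le(1+C'\eta)\|v_k\|_p^p+C'\eta\,a^p.
$$

Iterating at most $T/\eta$ times proves the claim. ∎

For example, (M) and the linear growth of $b$ give $x_k=O(1)$, and hence $\epsilon_k=O(1)$.

### B.2 Fixed batch size: case (A)

Let $\bar x_0=x_0$ and $\bar x_{k+1}=\bar x_k+\eta b(\bar x_k)$. This sequence is deterministic, and bounded by Lemma B.1. Both $z_k=x_k$ and $z_k=X_{t_k}$ satisfy

$$
z_{k+1}=z_k+\eta\,b(z_k)+\delta_k,\qquad \delta_k=O(\eta),\quad \mathbb E_k\delta_k=O(\eta^2). \tag{6}
$$

For the iteration, $\delta_k=\xi_k$. For the SDE,

$$
\delta_k=\int_{t_k}^{t_{k+1}}\big(b(X_t)-b(X_{t_k})\big)\,dt+\int_{t_k}^{t_{k+1}}s(X_t)\,dW_t.
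$$

Since $\sigma_0\le K\sqrt\eta$, we have $s(X_t)=O(\sqrt\eta)$, and so $X_t-X_{t_k}=O(\eta)$ during the step. The first integral is therefore $O(\eta^2)$, and the second is centered and $O(\eta)$.

Put $e_k=z_k-\bar x_k$, so that $e_{k+1}=e_k+\eta\big(b(z_k)-b(\bar x_k)\big)+\delta_k$. As $b$ is Lipschitz, Lemma B.1 gives $e_k=O(\sqrt\eta)$. By (4), every $h\in G^2$ satisfies

$$
|\mathbb Eh(z_k)-h(\bar x_k)|\le C|\mathbb Ee_k|+C\eta.
$$

Taking $h=b$ gives $|\mathbb Ee_{k+1}|\le(1+C\eta)|\mathbb Ee_k|+C\eta^2$, and hence $|\mathbb Ee_k|\le C\eta$. Taking $h=g$ then shows that $\mathbb Eg(x_k)$ and $\mathbb Eg(X_{t_k})$ are both within $C\eta$ of $g(\bar x_k)$. ∎

**Remark B.2.** In case (A), conditions (L) and (M) can be replaced by the assumption that the SDE has a solution and that $x_k$, $\epsilon_k$ and $X_t$ are $O(1)$. Equation (6) still holds by polynomial growth. Only the bounds on $\bar x_k$ and $e_k$ need a new argument.

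Let $R=1+\sup\mathbb E|z_k|$, and suppose inductively that $|\bar x_j|\le R$ for $j<k$. Then $e_k=O(1)$. Let $\tau$ be the first $j$ with $|e_j|>1$. As $b$ is Lipschitz on the ball of radius $R+1$, Lemma B.1 gives $e_{k\wedge\tau}=O(\sqrt\eta)$. Since $|e_k|\le|e_{k\wedge\tau}|(1+|e_k|)$, also $e_k=O(\sqrt\eta)$, with constants independent of $k$. For small $\eta$ this gives $|\bar x_k|\le\mathbb E|z_k|+\mathbb E|e_k|\le R$, which closes the induction. For $\eta$ bounded away from zero, (3) follows from the moment bounds.

### B.3 Gaussian noise: case (B)

Fix $n\le T/\eta$. Define the Euler map, its trajectory from $y_0=x_0$, and its Jacobian by

$$
\Phi_k(x)=x+\eta\,b(x)+s(x)\Delta W_k,\qquad y_{k+1}=\Phi_k(y_k),\qquad M_k=D\Phi_k(y_k).
$$

Also define the random functions $u_k=g\circ\Phi_{n-1}\circ\dots\circ\Phi_k$, with $u_n=g$. For Gaussian noise, $x_n$ and $y_n$ have the same law. It therefore suffices to prove, from (S) and (L), that

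$$
|\mathbb Eg(X_{t_n})-\mathbb Eg(y_n)|\le C\eta. \tag{7}
$$

Lemma B.1 and (5) give $y_k=O(1)$. They also give the following rule for adapted sequences with $v_0=O(a)$:

$$
v_{k+1}=M_kv_k+\mathcal S(a)\quad\text{or}\quad v_{k+1}=M_kv_kM_k^\top+\mathcal S(a)\qquad\Longrightarrow\qquad v_k=O(a). \tag{8}
$$

Indeed, $Db$ and $Ds$ are bounded, so (5) handles the terms linear in $A_k=M_k-I$. The remaining term satisfies $\|A_kv_kA_k^\top\|_p\le C_p\eta\|v_k\|_p$.

**Step 1: linearize the error.** For $t'\le t$ we have $X_t-X_{t'}=O(\sqrt{t-t'})$. Since $s$ is Lipschitz, it follows that $X_t-X_{t'}=s(X_{t'})(W_t-W_{t'})+O(t-t')$. By (4), for $h\in G^2$,

$$
h(X_t)=h(X_{t'})+(Dh\,s)(X_{t'})(W_t-W_{t'})+O(t-t'). \tag{9}
$$

Let $s_i$ be the columns of $s$, and put

$$
\gamma_{ij}=(Ds_j)\,s_i\in G^1,\qquad I_k^{ij}=\int_{t_k}^{t_{k+1}}(W^i_t-W^i_{t_k})\,dW^j_t.
$$

Each $I^{ij}_k$ is centered and $O(\eta)$. Inserting (9) for $b$ and $s$ into one step of the SDE gives

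$$
X_{t_{k+1}}=\Phi_k(X_{t_k})+\sum_{i,j}\gamma_{ij}(X_{t_k})I_k^{ij}+\mathcal S(\eta),
$$

because every omitted term is either $O(\eta^2)$, or conditionally centered and $O(\eta^{3/2})$.

Put $e_k=X_{t_k}-y_k$. The sum above is $\mathcal S(\sqrt\eta)$ and $b,s$ are Lipschitz, so (5) and Lemma B.1 give $e_k=O(\sqrt\eta)$. Now expand $b$ and $s$ about $y_k$ by (4), and use $\gamma_{ij}(X_{t_k})=\gamma_{ij}(y_k)+O(\sqrt\eta)$. The remainders are $\mathcal F_k$-measurable, so

$$
e_{k+1}=M_ke_k+m_k+\mathcal S(\eta),\qquad m_k=\sum_{i,j}\gamma_{ij}(y_k)I^{ij}_k.
$$

By (8), dropping the terms $\mathcal S(\eta)$ changes the solution of this linear recursion by $O(\eta)$. Thus $e_n=\sum_{k<n}M_{n-1}\cdots M_{k+1}m_k+O(\eta)$. By (4) and the chain rule,

$$
g(X_{t_n})-g(y_n)=\sum_{k<n}Du_{k+1}(y_{k+1})\,m_k+O(\eta). \tag{10}
$$

**Step 2: integrate by parts.** The integrals $I_k^{ij}$ and $I_k^{ji}$ have the same conditional mean given $\Delta W_0,\dots,\Delta W_{n-1}$. To see this, reverse the order of the Brownian increments in their Riemann sums on a uniform partition. This preserves the joint law and $\Delta W_k$, and exchanges the two sums. By the product rule, the common conditional mean is $\frac12(\Delta W_k^i\Delta W_k^j-\eta\mathbf 1_{i=j})$.

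The coefficient of $I_k^{ij}$ in (10) is $F=Du_{k+1}(y_{k+1})\gamma_{ij}(y_k)$. It is a $G^1$ function of $\Delta W_0,\dots,\Delta W_{n-1}$, and depends on $\Delta W_k$ only through $y_{k+1}$. Gaussian integration by parts in the single variable $\Delta W_k^i$ gives

$$
\mathbb E[FI_k^{ij}]=\tfrac12\,\mathbb E\big[F\,(\Delta W_k^i\Delta W_k^j-\eta\mathbf 1_{i=j})\big]=\frac\eta2\,\mathbb E\Big[\frac{\partial F}{\partial\Delta W_k^i}\,\Delta W_k^j\Big].
$$

For a matrix $Q$, write $D^2h[Q]=\sum_{l,l'}Q_{ll'}\partial_l\partial_{l'}h$. Since $\partial y_{k+1}/\partial\Delta W^i_k=s_i(y_k)$, the mean of the sum in (10) is

$$
\frac\eta2\,\mathbb E\sum_{k<n}D^2u_{k+1}(y_{k+1})[H_k],\qquad H_k=\sum_{i,j}s_i(y_k)\,\gamma_{ij}(y_k)^\top\Delta W_k^j. \tag{11}
$$

**Step 3: sum before estimating.** Starting from $Q_0=0$ and $w_0=0$, define

$$
Q_{k+1}=M_kQ_kM_k^\top+H_k,\qquad w_{k+1}=M_kw_k+D^2\Phi_k(y_k)[Q_k].
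$$

By (5) we have $H_k=\mathcal S(1)$, so (8) gives $Q_k=O(1)$. Then $D^2\Phi_k(y_k)[Q_k]=\mathcal S(1)$ by (5), so (8) gives $w_k=O(1)$.

Let $L_k=Du_k(y_k)\,w_k+D^2u_k(y_k)[Q_k]$. The chain rule for $u_k=u_{k+1}\circ\Phi_k$ reads

$$
L_k=Du_{k+1}(y_{k+1})\,w_{k+1}+D^2u_{k+1}(y_{k+1})[M_kQ_kM_k^\top]=L_{k+1}-D^2u_{k+1}(y_{k+1})[H_k].
$$

The sum over $k$ in (11) therefore telescopes to

$$
L_n=Dg(y_n)\,w_n+D^2g(y_n)[Q_n]=O(1).
$$

Together with (10) and (11), this proves (7). ∎

### B.4 Noise with low skewness: case (C)

By (7), it remains to compare $x_n$ with $y_n$. We first show that

$$
D^lu_k(z)=O(1)\qquad\text{for }l\le4\text{ and any }\mathcal F_k\text{-measurable }z=O(1). \tag{12}
$$

For $j\ge k$, let $Y_j=\Phi_{j-1}\circ\dots\circ\Phi_k(z)$, and let $V_j^l$ be the $l$-th derivative of this composition at $z$. Lemma B.1, started at time $k$, gives $Y_j=O(1)$. By the chain rule, $V^l_{j+1}-D\Phi_j(Y_j)V_j^l$ is a fixed finite sum of terms

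$$
D^q\Phi_j(Y_j)[V_j^{l_1},\dots,V_j^{l_q}],\qquad 2\le q\le l,\quad 1\le l_1,\dots,l_q<l.
$$

By induction on $l$ and (5), these terms are $\mathcal S(1)$. Rule (8) holds equally along $Y_j$, so $V_j^l=O(1)$. Composing with $g\in G^4$ proves (12).

Now exchange the noise one step at a time. With $z_k=x_k+\eta b(x_k)$,

$$
g(x_n)-g(y_n)=u_n(x_n)-u_0(x_0)=\sum_{k<n}\Big(u_{k+1}(z_k+\xi_k)-u_{k+1}\big(z_k+s(x_k)\Delta W_k\big)\Big).
$$

Expand both terms about $z_k$ to third order, with integral remainder. Both displacements are $\mathcal F_{k+1}$-measurable and $O(\sqrt\eta)$, so the remainders are $O(\eta^2)$ by (12).

The function $u_{k+1}$ is independent of $\mathcal F_{k+1}$. Given $\mathcal F_k$, the Taylor coefficients are therefore independent of the displacements. Both displacements have conditional mean zero and conditional covariance $\eta\,ss^\top(x_k)$, so the terms of order at most two cancel in expectation. The Gaussian displacement has third moment zero, and low skewness gives

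$$
|\mathbb E_k\,\xi_k^{\otimes3}|\le\eta^3\sigma^2P(x_k)=\eta^2\sigma_0^2P(x_k)=O(\eta^2).
$$

Each of the $n\le T/\eta$ summands thus has mean at most $C\eta^2$ in absolute value. This completes the proof of Theorem 2.1. ∎

### B.5 Validity of the EMA Scaling Rule

The scaled run has the same $\sigma_0$, and its EMA rate is $\hat\beta_0=(1-\rho^\kappa)/(\kappa\eta)$. For $\rho\in[0,1]$ we have $|1-\rho^\kappa-\kappa(1-\rho)|\le C_\kappa(1-\rho)^2$, so $|\hat\beta_0-\beta_0|\le C\eta$.

Let $\hat X$ solve (2) with $\hat\beta_0$ in place of $\beta_0$, driven by the same $W$. By (L) and the Itô isometry,

$$
\mathbb E|X_t-\hat X_t|^2\le C\eta^2+C\int_0^t\mathbb E|X_r-\hat X_r|^2\,dr.
$$

Grönwall's inequality gives $\|X_t-\hat X_t\|_2\le C\eta$. Hence $|\mathbb Eg(X_t)-\mathbb Eg(\hat X_t)|\le C\eta$, by the mean value theorem and Cauchy–Schwarz.

Put $t'=\kappa\eta\lfloor k/\kappa\rfloor$, so that $0\le t_k-t'<\kappa\eta$, and consider

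$$
\mathbb Eg(\hat x_{\lfloor k/\kappa\rfloor}),\qquad \mathbb Eg(\hat X_{t'}),\qquad \mathbb Eg(X_{t'}),\qquad \mathbb Eg(X_{t_k}),\qquad \mathbb Eg(x_k).
$$

Consecutive terms differ by at most $C\eta$. The first and last differences are bounded by Theorem 2.1, with $K$ enlarged if necessary. The second was just bounded, and the third is bounded by taking expectations in (9). This proves Corollary 2.1.1. ∎
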